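# The magic cost of dimension-free principal eigenstate classical shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grier, Pashayan and Schaeffer showed that jointly measuring $O(\sqrt B/\epsilon+1/\epsilon^2)$ copies of a nearly pure state suffices to predict, to error $\epsilon$, any bounded observable of its principal eigenstate with $\operatorname{Tr}O^2\le B$. Single-copy Clifford measurements use $O(B/\epsilon^2)$ copies. We show that on large systems this saving requires non-Clifford gates. Consider any protocol on $n$ copies of an $N$-qubit state that uses Clifford gates, adaptive Pauli measurements, unlimited quantum memory and $t$ $T$ gates. If $N\ge C_0n^2(t+n\log 2n)$ for an absolute constant $C_0$, then $n\log 2n=\Omega(B/\epsilon^2)$, even for pure states. Conversely, for fixed $B$ and $\epsilon$, the full saving is attainable with $O(N)$ $T$ gates. We also consider circuits without feed-forward and with $t+n\log n=o(N)$. Their accuracy threshold for rank-one projectors is exactly $\eta/(2(1-\eta))$, where $1-\eta$ is the principal eigenvalue. Single-copy measurements already reach this threshold.

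## 1 Introduction

A saving in one resource is often paid for in another. The classical shadows protocol of Huang, Kueng and Preskill [2] measures each copy of an unknown state in a random Clifford basis. Clifford gates and Pauli measurements are the cheap operations of a fault-tolerant computer. The expensive resource is *magic*, usually counted in $T$ gates, and that protocol needs none.

Grier, Pashayan and Schaeffer [1] reduce the number of copies by measuring many at once. They study the following task, which we state for $N$ qubits and $d=2^N$.

> **Principal eigenstate classical shadows**
>
> *Learning.* Measure copies of $\rho=(1-\eta)\phi+\eta\sigma$ and keep a classical record. Here $\phi$ is pure, $\operatorname{Tr}(\phi\sigma)=0$, and the *deviation* $\eta$ is below $1/2$.
>
> *Estimation.* Given the record and a Hermitian $O$ with $\|O\|\le1$ and $\operatorname{Tr}O^2\le B$, estimate $\operatorname{Tr}(O\phi)$ to within $\epsilon$, with probability at least $2/3$.

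Put $s^*=\sqrt B/\epsilon+1/\epsilon^2$. Their protocol uses $O(s^*)$ copies when $\eta\le1/s^*$, and $O((B\eta+1)/\epsilon^2)$ copies when $1/s^*\le\eta\le\sqrt\epsilon$. Both bounds are *dimension-free*: they do not depend on $N$. The protocol improves on [2] in two ways. It needs up to quadratically fewer copies, and it reaches errors below $\eta$.

Its joint measurement is built from Haar-random states or high-order designs. In this paper we ask whether the protocol can be improved to use Clifford operations, as [2] does, or at least few $T$ gates. We determine how the number of $T$ gates must grow with $N$.

### 1.1 Main result

An *$(n,t)$ stabilizer protocol* receives $n$ copies of $\rho$, a fixed $t$-qubit resource state $\mu$, and any number of ancillas in $|0\rangle$. It applies a finite sequence of Clifford gates and Pauli measurements across all these qubits. Each operation may depend arbitrarily on random coins and on earlier outcomes (*feed-forward*). The estimation algorithm is unrestricted. By gate injection, this model includes every adaptive circuit with at most $t$ $T$ gates. Logarithms are base 2.

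**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $B\ge1$ and $0<\epsilon\le1/8$. Suppose an $(n,t)$ stabilizer protocol solves the task for all pure $N$-qubit states, where*
$$N\ge C_0\,n^2\,(t+n\log 2n).\tag{1}$$
*Then $n\log 2n\ge c_0B/\epsilon^2$.*

Under (1), entangling all the copies and adapting every measurement therefore saves at most a logarithmic factor over [2]. The same holds for any fixed deviation $\eta$, since a stabilizer protocol can add orthogonal noise to a pure state using one flag qubit.

For fixed $n$, condition (1) allows $t$ to be a small multiple of $N$. A large multiple removes the obstruction.

**Theorem 2.** *Fix $n,B,\epsilon,\eta$. Suppose that in every dimension some finite-outcome measurement on $n$ copies solves the task for deviations up to $\eta$, with error $\epsilon$ and probability $3/4$. Then a random unitary Clifford+$T$ circuit with $O(N)$ $T$ gates, followed by a computational basis measurement, solves it from $n$ copies with error $3\epsilon$ and probability $2/3$. The implied constant depends on $n,B,\epsilon,\eta$.*

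**Corollary 3.** *Fix $B\ge1$, $\epsilon\le1/8$ and a bound $\eta\le1/s^*$ on the deviation. Consider families of stabilizer protocols, one for each $N$, with $n$ independent of $N$. The least possible $n$ is as follows.*

| Magic | Copies |
|---|---|
| $t=o(N)$ | between $\Omega\!\left(\frac{B}{\epsilon^2\log(B/\epsilon)}\right)$ and $O\!\left(\frac{B}{\epsilon^2}\right)$ |
| $t=O(N)$ | $O(s^*)$ |

Our last result concerns errors below $\eta$. It applies only to circuits without feed-forward.

**Theorem 4.** *Let $0<\eta<1/2$ be known, put $\epsilon^*=\frac{\eta}{2(1-\eta)}$, and restrict the observables to rank-one projectors. Suppose a random unitary circuit of Clifford gates and at most $t$ $T$ gates, followed by a computational basis measurement, solves the task from $n$ copies with error $\epsilon<\epsilon^*$. Then*
$$t+2n\log 2n\ge N/4-O(1).$$
*For $\epsilon>\epsilon^*$, single-copy Clifford measurements on $O((\epsilon-\epsilon^*)^{-2})$ copies suffice.*

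### 1.2 Technical challenges

A rank-one measurement outcome is described by a unit vector $\xi\in(\mathbb C^d)^{\otimes n}$. Let $g,g'$ be standard complex Gaussian vectors with correlation $z$, and define
$$f(g)=|\langle\xi|g^{\otimes n}\rangle|^2,\qquad L=\mathbb E f(g),\qquad Q(z)=\mathbb E f(g)f(g').$$
The ratio $Q(z)/L^2$ at $z\approx\epsilon/\sqrt B$ controls how much the outcome says about an observable chosen later.

A product of orthogonal vectors has ratio $(1+z^2)^n$. The outcomes $\psi^{\otimes n}$ of the measurement in [1] have ratio $\sum_k\binom nk^2z^{2k}\ge1+n^2z^2$. The change from $n$ to $n^2$ is the quadratic saving.

Two things make it hard to rule this out for stabilizer protocols. First, $\psi^{\otimes n}$ can itself be a stabilizer state, so we must use the sequential process that produces the outcome. Second, feed-forward can preserve coherence among arbitrarily many copies. For example, measuring all $Z_iZ_j$ on the first qubits of the copies divides them into two groups without revealing which group has value 0, and this can be repeated inside each group. Our main technical result bounds the effect of all such coherence.

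**Theorem 5.** *Assume (1). For each value of its coins, an $(n,t)$ stabilizer protocol is a post-processing of a rank-one measurement with the following property. On a Haar-random pure input, with probability at least $0.98$ the outcome satisfies*
$$Q(z)/L^2\le1.001\,e^{Kz^2}\quad\text{for all }z\in[0,1],\qquad K=72\,n\log 2n.$$

### 1.3 Related work

For unrestricted measurements on pure states the sample complexity is $\Theta(s^*)$. The upper bound and a nearly matching lower bound are in [3], and Svetlichnyy [4] removed the remaining logarithm. Joint measurements also help for mixed states [5]. Multi-output purification [6, 7] produces $k$ copies of the principal eigenstate, with constant fidelity, from $O(k)$ copies when the gap is constant. These works do not restrict the gate set.

Lower bounds for restricted learners usually limit how many copies are measured together [2, 8, 9, 10]. In particular, the $\Omega(B/\epsilon^2)$ bound of [2] assumes a fixed sequence of single-copy measurements and uses mixed states. Theorem 1 allows adaptive measurements on all copies at once and uses pure states, at the price of (1) and a logarithm. We know of no earlier bound beyond $\Omega(s^*)$ in this model.

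The closest results on magic concern other tasks. He et al. [11] prove that stabilizer-preserving operations cannot universally purify two copies of a qubit. That does not bound the cost of a classical estimate. The preprint [12] proves exponential gaps for state discrimination by adaptive stabilizer measurements, by bounding expectation values of Clifford unitaries along the measurement trajectory.

We borrow several tools. The normal form for adaptive circuits is from [13, 14]. Planting an observable and bounding a posterior second moment follows the Boolean Hidden Matching method, as used in [4]. The decomposition of $T$ into Clifford channels is standard in simulation [15]. Theorem 2 uses a Johnson–Lindenstrauss sketch after a random Clifford, as Gosset and Smolin [16] do for a classically given state. It is also related to random dimension reduction [17], but we keep a classical record of the reducing map so that later observables can be passed through it.

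### 1.4 Open problems

Some lower bound on $N$ is needed in Theorem 1, because single-copy Clifford measurements on $O(\sqrt{Bd}/\epsilon+1/\epsilon^2)$ copies suffice for pure states [3]. We do not know the weakest such condition. When $B$ is exponential in $N$ and $t=0$, our theorem gives only $n=\Omega((N/\log N)^{1/3})$.

We also do not determine how the coefficient of $N$ in the $T$-count depends on $B$ and $\epsilon$, or whether the logarithm in Theorem 1 is necessary.

## 2 Abbreviated preliminaries

We identify Hermitian Paulis on one copy, up to sign, with vectors in $\mathbb F_2^{2N}$. We write $P_i$ for $P$ acting on copy $i$. A stabilizer group $A$ is an abelian group of signed Paulis not containing $-I$, and $\dim A=\log|A|$.

**Fact 6** ([13, 14]). *An adaptive Clifford circuit acting on an arbitrary $q$-qubit state and stabilizer ancillas can be simulated, using coins and classical computation, by an adaptive sequence of at most $q$ independent, mutually commuting Pauli measurements on the $q$ qubits.*

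Take $q=nN+t$. By adding coins we may assume that $\mu$ is pure. Fix the coins and pad the sequence to exactly $q$ measurements. The $2^q$ leaves of the resulting tree form an orthonormal basis of stabilizer states $|S\rangle$.

Write $\langle\mu|S\rangle=\sqrt{w_S}\,|\xi_S\rangle$ with $\xi_S$ a unit vector, ignoring leaves with $w_S=0$. The measurement on the copies is $\{w_S|\xi_S\rangle\langle\xi_S|\}$, where $w_S\le1$ and $\sum_Sw_S=d^n$. The stabilizers of $S$ that act trivially on the resource register form a group $A$ that stabilizes $\xi_S$, and
$$\dim A\ge q-2t=nN-t.$$

Let $W_\pi$ move tensor factor $i$ to position $\pi(i)$. The $2n$ positions of $|\xi\xi\rangle=|\xi\rangle\otimes|\xi\rangle$ form two *halves*, each indexed by $[n]$. Let $\operatorname{cr}(\pi)$ count the positions that $\pi$ sends to the other half. Wick's formula gives
$$L=\sum_{\pi\in\mathrm S_n}\langle\xi|W_\pi|\xi\rangle,\qquad Q(z)=\sum_{\pi\in\mathrm S_{2n}}z^{\operatorname{cr}(\pi)}\langle\xi\xi|W_\pi|\xi\xi\rangle.\tag{2}$$
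If the correlation is complex, only its modulus matters.

Put $m_n=\mathbb E\|g\|^{2n}=d(d+1)\cdots(d+n-1)$. On a Haar-random input, outcome $S$ has probability
$$p(S)=w_SL_S/m_n\le n!\,2^t\,2^{-q}.\tag{3}$$

## 3 Outline of main theorem

We now state the four lemmas behind Theorem 5. Their proofs are in Appendices A and B. We assume (1) with $C_0$ large.

The first step is the only one that uses the order of the measurements.

**Definition 7.** Let $\mathcal P$ be a partition of a subset of $[n]$, with some block of size at least two. Let $\Lambda(\mathcal P)$ be the space of Paulis $P$ such that $\pm P_iP_j\in A$ whenever $i,j$ share a block. Such a $P$ *splits* $\mathcal P$ if at least one of these signs is negative. The group $A$ is *splitting* if every $\mathcal P$ with $\dim\Lambda(\mathcal P)\ge N/2$ is split by some $P$.

The stabilizer group of $|0\rangle^{\otimes nN}$ is not splitting when $n\ge2$. Adaptivity cannot make such outcomes likely.

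**Lemma 8.** *Under $p$, the group $A$ is splitting with probability at least $0.99$.*

Next we discard most terms of (2). Put $\beta=10^{-8}$ and $\delta=\beta/(2n)!$. Call $\pi\in\mathrm S_{2n}$ *visible* if $|\langle\xi\xi|W_\pi|\xi\xi\rangle|\ge\delta$.

**Lemma 9.** *For each outcome there is a partition of $[n]$ into* atoms*, and a partition of the singleton atoms into* clusters*, such that:*

1. *Every visible permutation permutes the atoms of the two halves, and sends each singleton to a singleton of the same cluster in either half.*
2. *For each cluster $C$, the Paulis $P$ with $\pm P_i\in A$ for all $i\in C$ form a space of dimension at least $N/2$.*

Atoms of size two or more contribute little, because each one that changes halves costs a factor of at most $z^2$. Only clusters could give the quadratic saving. Repeated splitting organizes each cluster into a binary tree.

**Definition 10.** The *shape* of a multiset $Y$ of labels in $\{0,1\}^r$ is defined recursively. For $r=0$ it is $|Y|$. Otherwise it is the unordered pair of the shapes of $Y_0$ and $Y_1$, where $Y_b$ consists of the labels beginning with $b$, with that bit removed. We write $|\tau|$ for the size of a multiset of shape $\tau$.

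**Lemma 11.** *Suppose $A$ is splitting and $C$ is a cluster. There are an orthonormal basis of $\mathbb C^d$, a labelling of its vectors by $\{0,1\}^r$, and a shape $\tau_C$ with the following property. Every basis string on $C$ that occurs in $\xi$ has labels of shape $\tau_C$, and this shape uses each label at most twice.*

The last step shows that a fixed shape limits the ways in which the two halves can exchange copies.

**Lemma 12.** *Let $\Omega$ be a set of $s$ elements labelled by $\{0,1\}^r$, with each label used at most four times. For $z\in[0,1]$, let $R$ be the matrix with entries $z^{|X\triangle X'|}$, indexed by $X,X'\subseteq\Omega$. Let $R_{\tau\tau'}$ be its submatrix with rows of shape $\tau$ and columns of shape $\tau'$. Then*
$$\|R_{\tau\tau}\|\le\exp\big(36z^2s\,\ell(\tau)\big),\qquad\ell(\tau)=\lceil\log(|\tau|+1)\rceil.$$

Appendix A.4 combines these lemmas to prove Theorem 5.

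## 4 The sample complexity bound

### 4.1 A planted observable

*Proof of Theorem 1.* Put $b=\lfloor B\rfloor$ and $\theta=8\epsilon$. It suffices to rule out $b/\theta^2\ge100K$, so suppose this holds. The protocol stays correct if we decrease $b$ or increase $\epsilon$. We may therefore also assume $b/\theta^2\le200K$. By (1), both $b/(\theta d)$ and $n^2/d$ are then as small as we wish.

Draw independently a standard complex Gaussian matrix $G\in\mathbb C^{d\times b}$, a standard Gaussian vector $g_0$, and a uniform unit vector $c\in\mathbb C^b$. Consider two hypotheses:
$$\text{null: }g=g_0,\qquad\text{planted: }g=\sqrt{1-\theta}\,g_0+\sqrt\theta\,Gc.$$
The state is $|\phi\rangle=g/\|g\|$, and $O$ projects onto the column span of $G$.

Under the null, $\operatorname{Tr}(O\phi)$ has mean $b/d$, so it exceeds $\epsilon$ with probability at most $b/(\epsilon d)$. Under the planted hypothesis,
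$$\operatorname{Tr}(O\phi)\ge\frac{|\langle Gc,g\rangle|^2}{\|Gc\|^2\|g\|^2}.$$
The variables $\langle Gc,g\rangle/d$, $\|Gc\|^2/d$ and $\|g\|^2/d$ have means $\sqrt\theta,1,1$ and variance $1/d$. So $\operatorname{Tr}(O\phi)\ge4\epsilon$ except with probability $O(1/(\theta d))$.

Comparing the estimate with $2.5\epsilon$ therefore distinguishes the hypotheses. For some value of the coins, the two laws of $(S,G)$ have total variation distance at least $0.3$. We show that this distance is below $0.1$.

First reweight both experiments by $\|g\|^{2n}/m_n$. Since $g$ is standard Gaussian in both, each law moves by at most
$$\tfrac12\sqrt{m_{2n}/m_n^2-1}\le\tfrac12\sqrt{(1+n/d)^n-1}\le0.01.$$
After reweighting, $S$ has law $p$ in both experiments. Given $S$, the density of $G$ relative to Gaussian measure is $1$ under the null. Under the planted hypothesis it is $h_S(G)=\mathbb E_{c,g_0}f_S(g)/L_S$.

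Two planted vectors with the same $G$, and independent $(c,g_0)$ and $(c',g_0')$, have correlation of modulus $\theta|\langle c,c'\rangle|$. Also
$$\mathbb E|\langle c,c'\rangle|^{2k}=\binom{b+k-1}{k}^{-1}\le k!/b^k.$$
If $S$ satisfies the bound in Theorem 5, it follows that
$$\mathbb E_Gh_S(G)^2=\mathbb E_{c,c'}\frac{Q_S(\theta|\langle c,c'\rangle|)}{L_S^2}\le1.001\sum_{k\ge0}\Big(\frac{K\theta^2}{b}\Big)^k\le1.012.$$
For these $S$ the conditional laws are within $\frac12\sqrt{0.012}<0.06$. The other outcomes have probability at most $0.02$, and reweighting cost at most $0.02$. The total is below $0.1$, a contradiction. ∎

### 4.2 Comparison to known protocols

*Proof of Corollary 3.* If $n$ is fixed and $t=o(N)$, then (1) holds for large $N$, and Theorem 1 gives the lower bound.

Random Clifford measurements estimate $\operatorname{Tr}(O\rho)$ to error $\epsilon/2$ from $O(B/\epsilon^2)$ copies [2]. This gives the first upper bound, since $|\operatorname{Tr}O(\rho-\phi)|\le2\eta\le2\epsilon^2\le\epsilon/4$.

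For the second row, run the finite-outcome version of the protocol in [1] at error $\epsilon/3$. It uses $O(s^*)$ copies in expectation, and Markov's inequality lets us impose a fixed limit of the same order. Now apply Theorem 2. ∎

## Appendix A: Outcomes of a stabilizer protocol

### A.1 Random signs

*Proof of Lemma 8.* First choose the leaf uniformly, so that every measurement outcome is a fair coin. Fix $\mathcal P$. Let $\Lambda_k$ be the space $\Lambda(\mathcal P)$ for the group generated by the first $k$ measurement results. Then $\Lambda_0=0$, and $\Lambda_k$ is determined before the $k$th outcome is seen.

Membership in $\Lambda_k$ can be checked on at most $n-1$ pairs $(i,j)$, forming a spanning tree of each block. The group at step $k-1$ has index two in the group at step $k$. So $\Lambda_{k-1}$ is cut out of $\Lambda_k$ by at most $n-1$ linear conditions. Reaching dimension $N/2$ therefore takes at least $N/(2n)$ steps at which $\Lambda_k$ grows.

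At such a step, choose $P\in\Lambda_k\setminus\Lambda_{k-1}$. For some $i,j$ in a common block, neither sign of $P_iP_j$ was in the old group. The sign with which it enters is a fresh fair coin, and a negative sign splits $\mathcal P$. Hence $\mathcal P$ violates Definition 7 with probability at most $2^{-N/(2n)}$.

There are at most $(n+1)^n$ choices of $\mathcal P$. By (3) and (1), the failure probability under $p$ is at most $n!\,2^t(n+1)^n2^{-N/(2n)}\le0.01$. ∎

### A.2 Atoms and clusters

*Proof of Lemma 9.* Put $\Delta=2t+2\log(1/\delta)$. By (1), $N\ge4n^2\Delta$.

Let $\omega$ be the maximally mixed state on the code of $A$. For $I\subseteq[n]$, let $A_I$ be the subgroup supported on $I$, and let $\Pi_I$ be its code projector. The marginal of $\omega$ on $I$ is $2^{-H(I)}\Pi_I$, where $H(I)=N|I|-\dim A_I$ is its entropy. Since $H([n])\le t$, we have $|\xi\rangle\langle\xi|\preceq2^t\omega$. Extend $H$ and $\Pi_I$ to subsets of the $2n$ positions using $\omega\otimes\omega$.

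**Visible permutations nearly preserve entropy.** The projector $\Pi'=W_\pi\Pi_IW_\pi^\dagger$ acts on $\pi(I)$, has rank $2^{H(I)}$ there, and fixes $W_\pi|\xi\xi\rangle$. If $\pi$ is visible, then
$$\delta^2\le\langle\xi\xi|\Pi'|\xi\xi\rangle\le2^{2t}\,2^{H(I)-H(\pi(I))}.$$
Thus $H(\pi(I))\le H(I)+\Delta$.

**Atoms.** Let $\mathcal B_h$ be the Boolean algebra on $[n]$ generated by the sets of entropy at most $h$. The number of atoms can increase at most $n-1$ times as $h$ grows. So some $h\in\{\Delta,2\Delta,\dots,n\Delta\}$ has $\mathcal B_h=\mathcal B_{h+\Delta}$. We take the atoms of this algebra.

Copy these atoms into both halves. The resulting algebra on $2n$ positions is generated by sets that lie in one half and have entropy at most $h$, which include the halves themselves. A visible $\pi$ sends such a set to one whose part in each half has entropy at most $h+\Delta$. That image is again in the algebra. Therefore $\pi$ permutes the atoms.

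The atoms are obtained from $\{[n]\}$ by at most $n-1$ divisions of a block $J$ into $J\cap I$ and $J\setminus I$, with $H(I)\le h$. A division raises the sum of block entropies by the mutual information of its two parts. By monotonicity, this is at most the mutual information of $I$ and its complement, which is at most $2h$. Hence
$$\sum_{\text{atoms }J}H(J)\le t+2n(n-1)\Delta.\tag{4}$$

**Clusters.** View each $\Pi_i$ as an operator on $\mathbb C^d$. Link singleton atoms $i,j$ if $\operatorname{Tr}(\Pi_i\Pi_j)\ge\delta^2$, and let the clusters be the connected components.

Suppose a visible $\pi$ sends singleton $i$ to singleton $j$, in either half. Inserting the two projectors in $\langle\xi\xi|W_\pi|\xi\xi\rangle$ gives $\delta^2\le\|\Pi_j\Pi_i\|^2\le\operatorname{Tr}(\Pi_i\Pi_j)$. This proves part 1.

Let $\bar A_i\subseteq\mathbb F_2^{2N}$ be $A_i$ with signs forgotten. Expanding the projectors in Paulis gives
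$$\operatorname{Tr}(\Pi_i\Pi_j)\le2^{H(j)}\,|\bar A_i\cap\bar A_j|/|\bar A_i|.$$
For linked $i,j$, the space $\bar A_i\cap\bar A_j$ thus has codimension at most $H(j)+\Delta$ in $\bar A_i$. Add the members of $C$ one at a time along a spanning tree. By (4),
$$\dim\bigcap_{i\in C}\bar A_i\ge N-\sum_{j\in C}H(j)-(n-1)\Delta\ge N-2n^2\Delta\ge N/2.\qquad∎$$

### A.3 The tree of a cluster

*Proof of Lemma 11.* Start with $\mathcal P_0=\{C\}$. While $\mathcal P_{l-1}$ has a block of size at least three, choose a Pauli $P^{(l)}$ that splits it. One exists because Lemma 9 gives $\dim\Lambda(\mathcal P_{l-1})\ge N/2$.

The signs of $P^{(l)}_iP^{(l)}_j$ divide each block into at most two classes. Let $\mathcal P_l$ be the resulting strict refinement. The process stops at some $\mathcal P_r$ whose blocks have size at most two.

If $r\ge1$, choose distinct $i,j,k$ in one block of $\mathcal P_{r-1}$. For all $l,l'\le r$, both $P^{(l)}_iP^{(l)}_j$ and $P^{(l')}_iP^{(l')}_k$ lie in $A$ up to sign. They commute and overlap only on copy $i$, so $P^{(l)}$ and $P^{(l')}$ commute.

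Take a common eigenbasis and label each vector by its $r$ eigenvalues, written as bits. Consider a basis string on $C$ that occurs in $\xi$. By induction on $l$, the labels at $i$ and $j$ agree in their first $l$ bits exactly when $i,j$ share a block of $\mathcal P_l$. This determines the shape, and no label occurs more than twice. ∎

### A.4 Conclusion

*Proof of Theorem 5.* By (3), outcomes with $L<0.01$ have total probability at most $0.01\sum_Sw_S/m_n\le0.01$. By Lemma 8, it suffices to treat an outcome with $L\ge0.01$ whose group is splitting.

Let $\Gamma\le\mathrm S_{2n}$ be the group of all permutations with the property in part 1 of Lemma 9. Its elements that preserve each half form a group $\Gamma_1\times\Gamma_1$. Define
$$|\psi\rangle=\frac1{|\Gamma_1|}\sum_{\pi\in\Gamma_1}W_\pi|\xi\rangle,\qquad D=\frac1{|\Gamma_1|^2}\sum_{\pi\in\Gamma}z^{\operatorname{cr}(\pi)}W_\pi.$$
Permutations outside $\Gamma$ are not visible. This includes $\pi\times\mathrm{id}$ for $\pi\notin\Gamma_1$. Also, $D$ absorbs $\Gamma_1\times\Gamma_1$ on both sides. So (2) gives
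$$|\Gamma_1|\,\|\psi\|^2\le L+\beta,\qquad Q(z)\le|\Gamma_1|^2\langle\psi\psi|D|\psi\psi\rangle+\beta.\tag{5}$$

The Hermitian operator $D$ is a tensor product, with one factor for each atom size $k\ge2$ and one for each cluster.

**Atoms of size $k\ge2$.** Suppose each half has $m$ of them. Count permutations by the number $j$ of atoms that cross in each direction. The triangle inequality bounds the norm of this factor by
$$\sum_j\binom mj^2z^{2kj}\le(1+z^k)^{2m}\le e^{2mz^2}.$$

**A cluster $C$ of size $m$.** Call its factor $D_C$, and let $E$ project onto the basis strings of shape $\tau_C$. This projector fixes $\xi$ and commutes with $\Gamma_1$, so it fixes $\psi$. We may therefore replace $D_C$ by $D_C'=E^{\otimes2}D_CE^{\otimes2}$.

The operator $D_C'$ is block diagonal over $\mathrm S_{2m}$-orbits of basis strings. Consider the orbit of a string $y$ in the range of $E^{\otimes2}$. Each label occurs at most four times in $y$.

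The map $|\pi\rangle\mapsto W_\pi|y\rangle$ sends the regular representation of $\mathrm S_{2m}$ onto this block. Let $X(\pi)$ be the set of positions that $\pi$ sends to the first half. The map intertwines $D'_C$ with the Hermitian matrix whose entries are
$$z^{|X(\pi)\triangle X(\pi')|}/m!^2,$$
restricted to permutations for which $X(\pi)$ and its complement both have shape $\tau_C$. Every nonzero eigenvalue of the block is thus an eigenvalue of this matrix.

Each set $X$ arises from $m!^2$ permutations, so the matrix has the same norm as a principal submatrix of $R_{\tau_C\tau_C}$. Lemma 12 with $s=2m$ gives $\|D_C'\|\le\exp(72z^2m\log2m)$.

Multiplying the factors gives $\langle\psi\psi|D|\psi\psi\rangle\le e^{Kz^2}\|\psi\|^4$. By (5),
$$Q(z)\le e^{Kz^2}(L+\beta)^2+\beta\le1.001\,e^{Kz^2}L^2.\qquad∎$$

## Appendix B: Exchanges that preserve a shape

*Proof of Lemma 12.* Put $\gamma=3z\sqrt s$ and $F(\tau)=e^{2\gamma^2\ell(\tau)}$. Empty matrices have norm zero. We prove two claims together by induction on $r$:

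- **(a)** $\|R_{\tau\tau}\|\le F(\tau)^2$.
- **(b)** If $\tau\ne\tau'$ and $\gamma\le1/2$, then $\|R_{\tau\tau'}\|\le\gamma F(\tau)F(\tau')$.

Claim (a) is the lemma. The matrix $R=\left(\begin{smallmatrix}1&z\\z&1\end{smallmatrix}\right)^{\otimes s}$ is positive semidefinite, so (a) also gives $\|R_{\tau\tau'}\|\le F(\tau)F(\tau')$. Together, the claims imply that for every $\gamma$,
$$\|R_{\tau\tau'}\|\le2\gamma F(\tau)F(\tau')\qquad(\tau\ne\tau').\tag{6}$$

**Base case.** Here $s\le4$ and a shape is an integer $k$. The row sums of $R_{kk}$ are
$$\sum_j\binom kj\binom{s-k}jz^{2j}\le e^{k(s-k)z^2}.$$
This is $1$ for $k=0$ and at most $e^{sz^2}$ otherwise, which proves (a). For $k\ne k'$, the matrix $R_{kk'}$ has at most $9s$ entries, each at most $z$. Its Frobenius norm is at most $\gamma$, which proves (b).

**Inductive setup.** Divide $\Omega$ by the first bit, and use indices $0,1$ for the two parts. Then $R=R^0\otimes R^1$ and $\gamma^2=\gamma_0^2+\gamma_1^2$.

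A set of shape $\tau=\{a,b\}$ has ordered type $(a,b)$ or $(b,a)$. So $R_{\tau\tau'}$ is a block matrix with at most two block rows and columns. We bound its norm by the norm of the matrix of block norms. Note that $F_0(a)F_1(b)\le F(\tau)$.

**Claim (a).** If $a=b$ there is one block, and the claim follows by induction. Otherwise assume $|b|\le|a|$. Then $\ell(b)\le\ell(\tau)-1$, so
$$F_0(a)F_1(b)\le F(\tau)e^{-2\gamma_1^2},\qquad F_0(b)F_1(a)\le F(\tau)e^{-2\gamma_0^2}.$$
Apply (a) and (6) to the two parts. After division by $F(\tau)^2$, the matrix of block norms is entrywise at most
$$\begin{pmatrix}e^{-4\gamma_1^2}&4\gamma_0\gamma_1e^{-2\gamma^2}\\4\gamma_0\gamma_1e^{-2\gamma^2}&e^{-4\gamma_0^2}\end{pmatrix}.$$
This has norm at most $1$ provided $(e^{4\gamma_0^2}-1)(e^{4\gamma_1^2}-1)\ge16\gamma_0^2\gamma_1^2$. That follows from $e^x-1\ge x$.

**Claim (b).** Now $\gamma_0,\gamma_1\le1/2$. Divide all blocks by $F(\tau)F(\tau')$. By induction, a block has norm at most $\gamma_0$ if only the first shape changes, $\gamma_1$ if only the second changes, and $\gamma_0\gamma_1$ if both change.

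If the pairs $\tau$ and $\tau'$ have no common member, both shapes change in every block. The norm is then at most $2\gamma_0\gamma_1\le\gamma$.

Otherwise write $\tau=\{a,b\}$ and $\tau'=\{a,b'\}$ with $b\ne b'$. If $a\in\{b,b'\}$, there is a single block row or column, with bounds $\gamma_0$ and $\gamma_1$. Its norm is at most $\gamma$. In the remaining case the bounds form the matrix
$$\begin{pmatrix}\gamma_1&\gamma_0\gamma_1\\\gamma_0\gamma_1&\gamma_0\end{pmatrix}.$$
This vanishes if $\gamma=0$. For $0<\gamma\le1/2$ its norm is at most $\gamma$, because
$$(\gamma-\gamma_0)(\gamma-\gamma_1)=\frac{\gamma_0^2\gamma_1^2}{(\gamma+\gamma_0)(\gamma+\gamma_1)}\ge\gamma_0^2\gamma_1^2.\qquad∎$$

## Appendix C: Linearly many $T$ gates suffice

*Proof of Theorem 2.* We compress each copy to a dimension $D$, a large power of two that does not depend on $N$.

**The circuit.**

1. Apply the same uniformly random Clifford $U$ to every copy.
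2. Prepare $D$ registers in $|+\rangle^{\otimes N}$. Prepare $n$ index registers in the uniform superposition of tuples $(a_1,\dots,a_n)\in[D]^n$ with distinct entries.
3. For each $i$, swap copy $i$ with register $a_i$. The original copy registers now hold $|+\rangle^{\otimes N}$, whatever the indices.
4. Measure the $D$ registers, obtaining $x=(x_1,\dots,x_D)$.
5. Apply the given $D$-dimensional measurement to the index registers.

Step 3 uses $nDN$ controlled swaps of qubits. Computing their controls, preparing the indices and performing step 5 take a number of Clifford+$T$ gates independent of $N$, at any fixed approximation error. No gate depends on $x$, so all measurements can be made at the end.

Define
$$V=\sqrt{d/D}\,\sum_{a=1}^D|a\rangle\langle x_a|U.$$
Let $\Pi$ project onto tuples with distinct entries, and put $\kappa=D^n/(D(D-1)\cdots(D-n+1))$. The Kraus operator of steps 1–4 is $d^{-D/2}\sqrt\kappa\,\Pi V^{\otimes n}$. Relative to the uniform law on $(U,x)$, the unnormalized state of the indices is therefore
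$$\kappa\,\Pi(V\rho V^\dagger)^{\otimes n}\Pi.\tag{7}$$

**The compressed state.** Take $(U,x)$ uniform. Given $U$, the inner product $\langle Vu,Vv\rangle$ is an average of $D$ independent terms with mean $\langle u,v\rangle$. The Clifford group is a 2-design, so for unit vectors $u,v$,
$$\mathbb E|\langle Vu,Vv\rangle-\langle u,v\rangle|^2\le2/D,\qquad\mathbb E\sum_a\langle a|V\rho V^\dagger|a\rangle^2\le2/D.\tag{8}$$

All limits below are in probability as $D\to\infty$, uniformly in $N$, $\rho$ and $O$. Apply the first bound to $\phi$ and the eigenvectors of $\sigma$, weighted by their eigenvalues. This gives
$$\|V\phi\|\to1,\qquad\operatorname{Tr}V\sigma V^\dagger\to1,\qquad\langle V\phi|V\sigma V^\dagger|V\phi\rangle\to0.$$
By the gentle measurement lemma, $V\rho V^\dagger$ is within $o(1)$ in trace norm of a valid instance $\rho'$. This instance has the same deviation as $\rho$ and principal eigenvector $\phi'=V\phi/\|V\phi\|$.

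The second bound in (8) shows that $\Pi$ removes weight $o(1)$. Hence (7) is within $o(1)$ of $\rho'^{\otimes n}$.

**The compressed observable.** Let $O_>$ be $O$ with its eigenvalues of modulus at most $\epsilon$ set to zero. Its rank is at most $B/\epsilon^2$. Let $\tilde V$ be the partial isometry in the polar decomposition of $V$ restricted to the range of $O_>$.

The estimator computes $O'=\tilde VO_>\tilde V^\dagger$ from $O$, $U$ and $x$, and passes it to the given estimation algorithm. We have $\|O'\|\le1$ and $\operatorname{Tr}O'^2\le B$. Applying (8) to $\phi$ and the boundedly many eigenvectors of $O_>$ gives
$$\operatorname{Tr}(O'\phi')=\operatorname{Tr}(O_>\phi)+o(1).$$
The total error is thus at most $2\epsilon+o(1)$ with probability at least $3/4-o(1)$. A large fixed $D$ and a small gate approximation error complete the proof. ∎

## Appendix D: Circuits without feed-forward

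Let $\mathcal L\subseteq(\mathbb F_2^{2N})^n$ be a fixed maximal commuting family of Paulis. In this appendix, $S$ is a uniformly random vector of its joint eigenbasis.

**Lemma 13.** *Let $\pi\in\mathrm S_{2n}$. Suppose distinct positions $i,j$ lie in one half, $\pi(i)=j$, and $\pi(j)$ lies in the other half. Then*
$$\mathbb E_S|\langle SS|W_\pi|SS\rangle|^2\le2^{-N/2}.$$

*Proof.* Assume $i,j$ lie in the first half. For $v\in\mathcal L$, define $w,w'$ by $W_\pi(P_v\otimes I)W_\pi^\dagger=P_w\otimes P_{w'}$. Both are linear in $v$. Writing $\langle\cdot\rangle$ for expectation in $S$, we have
$$|\langle SS|W_\pi|SS\rangle|^2\le\langle SS|W_\pi(|S\rangle\langle S|\otimes I)W_\pi^\dagger|SS\rangle=\mathbb E_{v\in\mathcal L}\langle P_v\rangle\langle P_w\rangle\langle P_{w'}\rangle.$$
The average of a term over $S$ vanishes unless $w,w'\in\mathcal L$ and $w+w'=v$. These conditions define a subspace $\mathcal L_0\subseteq\mathcal L$ of some codimension $r$. The average is at most $2^{-r}$, so it suffices to show $r\ge N/2$. We may assume $r<N$.

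Let $\bar\pi:[n]\to[n]$ be the restriction of $\pi$ to the first half, forgetting which half the image lies in. Put $u_l=\mathbf 1_{\{l\}}+\mathbf 1_{\bar\pi^{-1}(l)}\in\mathbb F_2^n$. The condition $w+w'=v$ says that $\sum_a(u_l)_av_a=0$ for every $l$.

It follows that $u_l\otimes x\in\mathcal L_0^\perp$ for all $x\in\mathbb F_2^{2N}$. Since $\mathcal L$ has codimension $r$ in $\mathcal L_0^\perp$, the space $X_l=\{x:u_l\otimes x\in\mathcal L\}$ has dimension at least $2N-r>N$. If $u_l\cdot u_{l'}=1$, then $X_l$ and $X_{l'}$ would be symplectically orthogonal, which these dimensions forbid. So $u_l\cdot u_{l'}=0$ for all $l,l'$.

Taking $l=l'$ shows that every $l$ has an odd number of preimages, so $\bar\pi$ is a bijection. Put $k=\bar\pi(j)$, which differs from $j$. Then $u_j=\mathbf 1_{\{i,j\}}$ and $u_k=\mathbf 1_{\{j,k\}}$, and their orthogonality forces $k=i$. Consequently $w_j=v_i$ and $w_i=0$ for every $v$.

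The vectors $v\in\mathcal L_0$ with $w\in\mathcal L_0$ have codimension at most $2r$ in $\mathcal L$. For them $w_i=w_j$, so $v_i=0$. But the projection of $\mathcal L$ onto one copy has dimension at least $N$, because its symplectic complement is isotropic. Hence $2r\ge N$. ∎

*Proof of Theorem 4.* For a projector $O$ we have $0\le\operatorname{Tr}(O\sigma)\le1$. Thus $(\operatorname{Tr}(O\rho)-\eta/2)/(1-\eta)$ is within $\epsilon^*$ of $\operatorname{Tr}(O\phi)$. The upper bound follows from [2].

**Two instances.** Let $V=(e,u,v)$ be a Haar-random isometry from $\mathbb C^3$, and put $O=|e\rangle\langle e|$. With $a=\eta/(1-\eta)$ and $\phi_+=\sqrt a\,e+\sqrt{1-a}\,u$, define
$$\rho_+=(1-\eta)|\phi_+\rangle\langle\phi_+|+\eta|v\rangle\langle v|,\qquad\rho_-=(1-\eta)|u\rangle\langle u|+\eta|e\rangle\langle e|.$$
The correct answers are $2\epsilon^*$ and $0$. Write $\rho_\pm=V\varrho_\pm V^\dagger$. The $3\times3$ matrices $\varrho_\pm$ have the same spectrum, and both have $(1,1)$ entry $\eta$.

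A successful protocol distinguishes the two instances given $e$. So some fixed circuit has a measurement channel $\mathcal M$ with
$$\mathbb E_e\big\|\mathcal M\big(\mathbb E[\rho_+^{\otimes n}-\rho_-^{\otimes n}\mid e]\big)\big\|_1\ge2/3.$$

**Gaussian replacement.** We may assume $n\le N$ and $N$ large, since otherwise the claim is trivial. Let $M$ be a $d\times3$ complex Gaussian matrix with entry variance $1/d$, and write its QR decomposition as $M=V\Theta$. Then $\Theta$ is independent of $V$, and the entries of $\Theta-I$ are subgaussian at scale $O(d^{-1/2})$.

Replacing $V$ by $M$ changes each tensor power by at most $\mathbb E(1+\|\Theta-I\|)^{2n}-1=O(n/\sqrt d)$ in expected trace norm. Let $Y$ be the expectation of $(M\varrho_+M^\dagger)^{\otimes n}-(M\varrho_-M^\dagger)^{\otimes n}$ given the first column of $M$. Then
$$\mathbb E\|\mathcal M(Y)\|_1\ge1/2.\tag{9}$$

**Second moment.** Apply Wick's formula to two Gaussian matrices that share only their first column. It gives
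$$\mathbb E[Y\otimes Y]=d^{-2n}\sum_{\pi\in\mathrm S_{2n}}\kappa_\pi W_\pi.$$
Here $\kappa_\pi$ is an alternating sum, over the four choices of instance in the two halves, of a product over the cycles of $\pi$. A cycle of length $k$ within one half contributes $\operatorname{Tr}\varrho_\pm^k$. A cycle that meets both halves contributes $(\varrho_\pm^k)_{11}$ for each maximal run of $k$ consecutive positions in one half.

Thus $|\kappa_\pi|\le4$. The two instances have the same traces and the same $(1,1)$ entry, so $\kappa_\pi=0$ unless some cycle meeting both halves has a run of length at least two. In that case Lemma 13 applies.

Let $\mathcal M_{\mathcal L}$ be measurement in the eigenbasis of $\mathcal L$. By Cauchy–Schwarz,
$$\big(\mathbb E\|\mathcal M_{\mathcal L}(Y)\|_1\big)^2\le d^{2n}\,\mathbb E\,\mathbb E_S\langle S|Y|S\rangle^2\le4\,(2n)!\,2^{-N/4}.$$
The same bound holds for any Clifford circuit with $|0\rangle$ ancillas followed by a computational basis measurement. Its effects on the copies are combinations of one commuting family of Paulis, so it is a post-processing of some $\mathcal M_{\mathcal L}$.

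**Adding $T$ gates.** Write $[U]$ for conjugation by $U$. Then
$$[T]=\tfrac12[I]+\tfrac1{\sqrt2}[T^2]+\tfrac{1-\sqrt2}2[Z].$$
The three channels on the right are Clifford, and their coefficients have absolute sum $\sqrt2$. Expanding all $t$ gates and using (9) gives
$$\tfrac12\le2^{t/2}\cdot2\sqrt{(2n)!}\;2^{-N/8}.$$
Since $(2n)!\le(2n)^{2n}$, this yields $t+2n\log2n\ge N/4-4$. ∎
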